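# The Exact Limit of Eigenanalysis for High-Dimensional Time Series with Many Weak Dynamic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic factors are usually found by the eigenanalysis of a matrix built from sample autocorrelations. This paper determines how weak the factors can be when that matrix is chosen in the best possible way. We use the structural-factor model of Gao and Tsay, in which the irregular components of $p$ series are an unknown mixture of white noise and $r$ factors. The factors follow a Gaussian vector autoregression of order $m\ge2$, with $r=o(p)$ and $p=o(T)$, where $T$ is the sample size. Let $\theta p/T$ be the smallest total squared correlation of a factor direction with the lags and leads of the factors. If $\theta>\sqrt{(m+1)/2}$, one explicit matrix has exactly $r$ non-vanishing eigenvalues, whatever the dynamics of the weak factors. If $\theta<\sqrt{(m+1)/2}$ and $r\to\infty$, there are dynamics for which every matrix formed by a fixed sequence of algebraic operations and continuous matrix functions has only $o(r)$ outlying eigenvalues and misses the loading space. Canonical correlation analysis needs $\theta\ge2\sqrt m$, whereas the information-theoretic threshold for weak recovery of the loading space is $\theta=1$. Eigenanalysis can therefore be improved substantially, but with many factors it cannot be made statistically optimal.

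## 1 Introduction

A common way to simplify a large system of time series is to separate a few serially dependent linear combinations from white noise. Most procedures for doing so form a matrix from sample autocovariances, count its large eigenvalues, and use the corresponding eigenvectors as loadings. See, for instance, Box and Tiao (1977), Tiao and Tsay (1989), Lam and Yao (2012), and Gao and Tsay (2022). Gao and Tsay (2019) combined this idea with trend and seasonal components. In their model the irregular component is a nonsingular transformation of $r$ vector autoregressive (VAR) factors and $p-r$ independent white noise series. They estimated it by canonical correlation analysis (CCA), with a theory for $p=o(T^{1/2})$. New matrices continue to be proposed for weak factors; see Lyu and Yuan (2025) and the references therein.

Sharp detection thresholds are available for particular matrices and a fixed number of factors. Li, Wang and Yao (2017) treated the lag-one autocovariance matrix, and Tieplova and Loubaton (2021) treated canonical correlations between past and future. Both allow the dimension to be proportional to the sample size. These results do not say which matrix is best. Nor do they cover a growing number of factors, whose $mr^2$ unknown autoregressive coefficients are themselves high-dimensional. For one symmetric matrix observed in noise, a signal of sublinear rank behaves much like a rank-one signal (Pourkamali, Barbier and Macris, 2023), so one might expect nothing new to happen.

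We solve the problem of choosing the matrix, and find that something new does happen. In terms of the factor strength $\theta$ defined in (2.2), there are three regimes.

- For $\theta>\theta_*=\sqrt{(m+1)/2}$, a single matrix counts the factors exactly and weakly recovers every loading direction, uniformly over the dynamics.
- For $1<\theta<\theta_*$, an exhaustive search weakly recovers the loading space, but there are dynamics that defeat every fixed form of eigenanalysis.
- For $\theta<1$, no estimator succeeds uniformly.

The first two statements are the contribution of the paper. The third follows from a standard second-moment argument. Since CCA needs $\theta\ge2\sqrt m$, it requires at least $\sqrt{8m/(m+1)}$ times as many observations as the proposed matrix in the worst case.

The construction borrows from several sources. Its first stage is a matrix-coefficient form of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014); see Mergny, Ko and Krzakala (2024) for a related optimal spectral method at rank one. Its coefficients come from the recursion of Wenzl (1987), whose shift operators were studied by Habbestad and Neshveyev (2024). Its second stage adapts the Hankel matrix of Ho and Kalman (1966). The hardest dynamics come from the free orthogonal quantum group. The main new tool is an operator inequality, Lemma 4, which shows that no dynamics are harder. It is in the spirit of the bounds of Kesten (1959) and Pisier (1997) for unitary operators. The middle regime resembles the hard phase of the hidden clique problem (Deshpande and Montanari, 2015).

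Section 2 describes the model and the method, and Section 3 states the theorems. Section 4 evaluates the thresholds, and Section 5 concludes. Complete proofs are in the Supporting Information. Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^*$ is the adjoint of $A$. For matrices, $o_P(1)$ refers to the operator norm. We abbreviate "with probability tending to one" to w.h.p., and $c,C$ are positive constants that may change from line to line. For a word $w=\alpha_1\cdots\alpha_k$, we write $|w|=k$, $\bar w$ for its reversal, and $b_w=b_{\alpha_1}\cdots b_{\alpha_k}$, with $b_\emptyset=I$.

## 2 Methodology

### 2.1 The Setting and Method

We observe $y_1,\dots,y_T\in\mathbb R^p$ satisfying
$$
y_t=\Theta d_t+\eta_t,\qquad \eta_t=\widetilde L_1f_t+\widetilde L_2\varepsilon_t,\qquad f_t=\sum_{j=1}^m\Phi_jf_{t-j}+u_t. \tag{2.1}
$$
Here $d_t\in\mathbb R^K$ contains known deterministic regressors, such as powers of $t$ and seasonal harmonics. The process $f_t\in\mathbb R^r$ is stationary, and the vectors $(u_t^{\rm T},\varepsilon_t^{\rm T})^{\rm T}$ are independent $N(0,I_p)$. The matrix $\Theta$ and the nonsingular matrix $\widetilde L=(\widetilde L_1,\widetilde L_2)$ are unknown and unrestricted.

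Put $B_j=\sqrt{T/p}\,\Phi_j$. We say that the factors have *strength at least $\theta$* if
$$
\sum_{j=1}^m\big(B_jB_j^{\rm T}+B_j^{\rm T}B_j\big)\succeq\theta I_r. \tag{2.2}
$$
For weak factors, $\Phi_j$ is to first order the lag-$j$ autocorrelation matrix of $f_t$. Thus (2.2) asks that every standardized combination of the factors have total squared correlation at least $\theta p/T$ with their lags and leads.

Let $\hat\eta_t$ be the least squares residuals from regressing $y_t$ on $d_t$. Set $\hat\Sigma=T^{-1}\sum_t\hat\eta_t\hat\eta_t^{\rm T}$ and $z_t=\hat\Sigma^{-1/2}\hat\eta_t$, with $z_t=0$ for $t\le0$. For a time segment $\mathcal I$, define the scaled autocorrelation matrices
$$
Y_j(\mathcal I)=(p|\mathcal I|)^{-1/2}\sum_{t\in\mathcal I}z_tz_{t-j}^{\rm T}.
$$

The loading matrix in these coordinates is $L_1=\hat\Sigma^{-1/2}\widetilde L_1$. A nonnegative definite $p\times p$ statistic $R$ *weakly recovers* the loading space if $\|R\|_F^2=o_P(p)$ and, w.h.p.,
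$$
\|R\|\le C,\qquad r^{-1}\operatorname{tr}(L_1^{\rm T}RL_1)\ge c.
$$
When $R$ is a projection, this means that a vanishing fraction of the $p$ dimensions captures a fixed fraction of the loading space.

**Definition.** Fix $J\ge m$ and a partition of the sample into a fixed number of segments with $|\mathcal I_s|/T\to\pi_s>0$. A *spectral statistic* is a matrix obtained from $I_p$ and the $Y_j(\mathcal I_s)$, $j\le J$, by a fixed finite sequence of the following operations:

- complex linear combination, multiplication and taking adjoints;
- assembling $p\times p$ blocks into a square matrix, or extracting a block;
- applying a continuous real function to the Hermitian part of a matrix.

An additive error of order $o_P(1)$ is allowed.

For example, $T/p$ times the CCA matrix of Gao and Tsay (2019) with $J$ lags is $\sum_{j\le J}Y_jY_j^{\rm T}+o_P(1)$. The class also contains, for standardized data, the Lam–Yao matrix, block Toeplitz and Hankel matrices, and any fixed number of rounds of continuous eigenvalue shrinkage and reweighting.

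When $r=0$, the spectrum of a Hermitian spectral statistic $F$ converges to a nonrandom compact set $\mathcal S_F$; see Section S.2. An eigenvalue at distance at least $\epsilon$ from $\mathcal S_F$ is called an *$\epsilon$-outlier*.

### 2.2 Selection of $r$

Let $N=2m$ and $q=m-\sqrt{m^2-1}$, so that $q+q^{-1}=N$ and
$$
\theta_*=\sqrt{\frac{m+1}2}=\frac{\sqrt{N+2}}2=\frac{1+q}{2\sqrt q}.
$$
The *Hermitian coordinates* of real matrices $Y_1,\dots,Y_m$ are
$$
X_{2j-1}=(Y_j+Y_j^{\rm T})/\sqrt2,\qquad X_{2j}=\mathrm i\,(Y_j-Y_j^{\rm T})/\sqrt2.
$$
Denote those of $B_1,\dots,B_m$ by $b_1,\dots,b_N$. Then (2.2) reads $\sum_\alpha b_\alpha^2\succeq\theta I$.

Split the sample into two segments with fractions $\pi_1$ and $\pi_2=1-\pi_1$. Let $X$ and $X'$ be the Hermitian coordinates of their first $m$ scaled autocorrelation matrices. The procedure has three steps.

*Step 1: coefficients that do not depend on the data.* Start with $\mathcal E_{-1}=\{0\}$ and $\mathcal E_0=\mathbb R$, and let $\mathsf e_1,\dots,\mathsf e_N$ be the standard basis of $\mathbb R^N$. Given maps $S_\alpha:\mathcal E_{k-1}\to\mathcal E_k$, let $\mathcal E_{k+1}$ be the orthogonal complement in $\mathbb R^N\otimes\mathcal E_k$ of
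$$
\Big\{\sum_\alpha\mathsf e_\alpha\otimes S_\alpha v:\ v\in\mathcal E_{k-1}\Big\}.
$$
For $v\in\mathcal E_k$, let $S_\alpha v$ be the projection of $\mathsf e_\alpha\otimes v$ on $\mathcal E_{k+1}$, and put $a_\alpha v=(1-q^{2k+2})^{1/2}S_\alpha v$. Given a depth $D$ and a scale $\beta>0$, let $A_\alpha$ be the compression of $\beta(a_\alpha+a_\alpha^*)$ to $\mathcal E_0\oplus\cdots\oplus\mathcal E_D$. Denote the size of these matrices by $\nu$.

*Step 2: screening.* Form
$$
H=\Big(I_\nu+\sum_\alpha A_\alpha^2\Big)\otimes I_p-\sum_\alpha A_\alpha\otimes X_\alpha. \tag{2.3}
$$
Let $H_-=\max(-H,0)$ be its negative part, and let $Q$ be the sum of the $\nu$ diagonal $p\times p$ blocks of $H_-^2$.

*Step 3: counting.* Define Chebyshev polynomials by $P_0=1$, $P_1(x)=x$ and $P_{k+1}=xP_k-P_{k-1}$. If the word $w$ consists of maximal runs $\alpha_1^{k_1}\alpha_2^{k_2}\cdots$, put $W_w(x)=P_{k_1}(x_{\alpha_1})P_{k_2}(x_{\alpha_2})\cdots$. Given an integer $n$, form the Hermitian matrices
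$$
\widehat M=\big(Q\,W_{v\bar w}(X')\,Q\big)_{1\le|v|,|w|\le n+1},\qquad
\widehat R=\sum_{|w|\le n}W_w(X')^*Q^2\,W_w(X').
$$
The estimator $\hat r$ is the number of eigenvalues of $\widehat M$ that exceed a small cutoff, and $\widehat R$ estimates the loading space.

Both $\widehat M$ and $\widehat R$ are spectral statistics. For fixed $D$ and $n$, they require a bounded number of products and eigendecompositions of matrices of size $O(p)$.

## 3 Theoretical Properties

All parameters may vary with $T$, subject to the following conditions.

**Assumption 1.** Model (2.1) holds with a fixed $m\ge2$, and $\max_j\|B_j\|\le\kappa$ for a constant $\kappa$.

**Assumption 2.** As $T\to\infty$, we have $p\to\infty$, $p=o(T)$, $r=o(p)$ and $K=o(\sqrt{pT})$.

Assumption 1 places the factors on the scale of the sampling error. Assumption 2 lets both the number of factors and the number of seasonal harmonics diverge. No condition is imposed on the singular values of $\widetilde L$.

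**Theorem 1.** *Suppose Assumptions 1–2 hold, and either $r=0$ or (2.2) holds, where $\theta>\theta_*$. Choose*
$$
\frac{\theta_*}{\theta}<\pi_1<1,\qquad \frac{1+q}{4\pi_1\theta}<\beta^2<\frac{\sqrt q}2. \tag{3.1}
$$
*There are $D,n,c,C$, depending only on $(m,\theta,\kappa,\pi_1,\beta)$, with the following properties.*

*(i) The $r$ largest eigenvalues of $\widehat M$ are at least $c$ w.h.p., and all the others are uniformly $o_P(1)$. Hence $P(\hat r=r)\to1$ for every fixed cutoff in $(0,c)$.*

*(ii) W.h.p., $\operatorname{rank}\widehat R\le Cr$, $\|\widehat R\|\le C$ and $L_1^{\rm T}\widehat RL_1\succeq cI_r$.*

Since Theorem 1 holds along every admissible sequence of models, it holds uniformly over the dynamics. To show that $\theta_*$ cannot be lowered, we first give the exact criterion for a given sequence of dynamics.

**Assumption 3.** We have $r\ge1$, and the limit $\tau_w=\lim r^{-1}\operatorname{tr}b_w$ exists for every word $w$.

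Under Assumption 1, these limits always exist along a subsequence. Define
$$
\varrho=\limsup_{k\to\infty}\Big(\sum_{|w|=k}|\tau_w|^2\Big)^{1/k}.
$$

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) If $\varrho<1$, every $p\times p$ spectral statistic $F$ satisfies*
$$
\big|r^{-1}\operatorname{tr}(L_1^{\rm T}FL_1)\big|\le\Big(\sum_w|\tau_w|^2\Big)^{1/2}\frac{\|F\|_F}{\sqrt p}+o_P(1). \tag{3.2}
$$
*In particular, no spectral statistic weakly recovers the loading space. Moreover, for each $\epsilon>0$, every Hermitian spectral statistic has $o_P(r)$ $\epsilon$-outliers.*

*(ii) If $\varrho>1$, there are $c,\epsilon>0$ and a Hermitian spectral statistic that has at least $cr$ $\epsilon$-outliers w.h.p.*

Inequality (3.2) also covers the usual estimator based on leading eigenvectors. Suppose that the limiting eigenvalue distribution of $F$ has no atom at its upper edge. The projection on the leading $o(p)$ eigenvectors is then dominated w.h.p. by $g(F)$, for a continuous $g$ with $p^{-1}\|g(F)\|_F^2$ as small as desired. Hence these eigenvectors capture a vanishing fraction of the loading space.

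**Theorem 3.** *For every $0<\theta<\theta_*$ there is a constant $\kappa$ with the following property. For any dimensions satisfying Assumption 2 with $r\to\infty$, there are coefficients $\Phi_1,\dots,\Phi_m$ that satisfy Assumptions 1 and 3 and condition (2.2), and have $\varrho<1$.*

Theorems 1–3 together show that $\theta_*$ is the exact threshold of eigenanalysis. Above it, one statistic isolates all $r$ factors in every model. Below it, one sequence of models defeats all spectral statistics. The next theorem shows that the data nevertheless contain the information.

**Theorem 4.** *Suppose Assumptions 1–2 hold and $r\ge1$ is known.*

*(i) For $\theta>1$, there is a randomized estimator of rank at most $r$ that weakly recovers the loading space along every sequence of models satisfying (2.2).*

*(ii) Let $\theta<1$, $B_1=\sqrt{\theta/2}\,I_r$ and $B_j=0$ for $j>1$. Let $R$ be any estimator with $0\preceq R\preceq CI$ and $\|R\|_F^2\le\epsilon_pp$, where $\epsilon_p\to0$. Then there are orthogonal matrices $\widetilde L$ for which $r^{-1}\operatorname{tr}(L_1^{\rm T}RL_1)\to0$ in probability.*

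The estimator in part (i) searches over $\exp(cpr)$ starting values.

## 4 Numerical Properties

The figures in this section are evaluations of asymptotic formulas, not simulation results.

**Example 1.** Consider one factor whose only nonzero coefficient is at lag $m$, so that $B_m^2=\theta/2$. By Lemma 1 below, CCA with $J\ge m$ lags is asymptotically the singular value decomposition of a $p\times Jp$ Gaussian matrix with a rank-one signal. By Benaych-Georges and Nadakuditi (2012), it has no outlier when $\theta<2\sqrt J$. With fewer lags it sees no signal. The uniform threshold of CCA is therefore at least $2\sqrt m$.

**Example 2.** If $r$ and the $B_j$ are fixed, then
$$
\varrho=\Big\|\sum_\alpha\bar b_\alpha\otimes b_\alpha\Big\|\ge r^{-1}\operatorname{tr}\sum_\alpha b_\alpha^2\ge\theta.
$$
The barrier of Theorem 3 thus arises only with many factors.

**Example 3.** Let $B_j=\sqrt{\theta/(2m)}\,O_j$, where the $O_j$ are independent uniformly distributed orthogonal matrices and $r\to\infty$. By asymptotic freeness, $\sum_{|w|=k}|\tau_w|^2$ is $(\theta/2m)^k$ times the number of closed walks of length $k$ from the root of the $2m$-regular tree. Kesten (1959) gives $\varrho=\theta\sqrt{2m-1}/m$. These simple random dynamics are therefore almost as hard as the hardest ones.

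**Table 1.** Thresholds for $\theta$. The information-theoretic threshold is 1 for every $m$.

| $m$ | 2 | 3 | 4 | 6 | 12 | 24 |
|---|---|---|---|---|---|---|
| CCA, at least $2\sqrt m$ | 2.83 | 3.46 | 4.00 | 4.90 | 6.93 | 9.80 |
| Best spectral statistic, $\theta_*$ | 1.22 | 1.41 | 1.58 | 1.87 | 2.55 | 3.54 |
| Best spectral statistic in Example 3 | 1.15 | 1.34 | 1.51 | 1.81 | 2.50 | 3.50 |

## 5 Concluding Remark

We found the weakest dynamic factors that eigenanalysis can isolate uniformly over their dynamics, and constructed a matrix that reaches this limit. The gain over CCA uses a particular feature of the structural-factor model. Its white noise is independent of both the past and the future of the factors, so the same loading matrix appears on both sides of every autocorrelation matrix.

The results have limitations. They assume Gaussian innovations, weak factors only, and $p=o(T)$. The size $\nu$ grows exponentially with the depth $D$, and the tuning constants in Theorem 1 are not optimized. Finally, Theorem 3 concerns outliers and loading estimates from statistics whose form is fixed as $p$ grows. It does not exclude approximating $r$ from traces, and it is not a lower bound for all polynomial-time algorithms. We conjecture that $\theta_*$ is also their threshold for weak recovery when $r$ grows like a power of $p$.

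## Supporting Information

### S.1 Reduction to Gaussian Matrices

Put $U=(I_r,0)^{\rm T}\in\mathbb R^{p\times r}$ and $B_j=0$ for $j>m$.

**Lemma 1.** *On an enlarged probability space, there are a random orthogonal matrix $O$ and independent $p\times p$ matrices $Z_{js}$ with independent $N(0,1/p)$ entries such that*
$$
O^{\rm T}Y_j(\mathcal I_s)O=\sqrt{\pi_s}\,UB_jU^{\rm T}+Z_{js}+o_P(1),\qquad O^{\rm T}L_1=U+o_P(1).
$$

*Proof.* Let $\xi_t=\widetilde L^{-1}\eta_t$ and $e_t=(u_t^{\rm T},\varepsilon_t^{\rm T})^{\rm T}$ be the columns of the $p\times T$ matrices $\Xi$ and $E$. We have
$$
\xi_t=e_t+\sum_kU\Phi_kU^{\rm T}\xi_{t-k}. \tag{S.1}
$$
Stationarity gives $\mathbb E\|\Xi\|\le2\mathbb E\|E\|=O(\sqrt T)$ for large $T$, and hence $\|\Xi-E\|=O_P(\sqrt p)$. The Hanson–Wright inequality and a net of the sphere give the following relation with $e$ in place of $\xi$. It therefore holds as written:
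$$
|\mathcal I_s|^{-1}\sum_{t\in\mathcal I_s}\xi_{t-k}\xi_{t-j}^{\rm T}=\delta_{jk}I+o_P(1),\qquad 0\le j,k\le J. \tag{S.2}
$$

Let $\Pi$ be the projection on the span of the regressors. For any nonrandom contraction $S$, we have $\|\Xi S\Pi\|=O_P(\sqrt p+\sqrt K)$. Each lagged sum equals $\Xi S\Xi^{\rm T}$ for such an $S$, up to boundary terms of order $O_P(p)$. Replacing $\Xi$ by $\Xi(I-\Pi)$ thus changes it by $O_P(p+K)=o_P(\sqrt{pT})$.

The matrix $\hat\Sigma_\xi=T^{-1}\Xi(I-\Pi)\Xi^{\rm T}$ equals $I+o_P(1)$. The matrix $O=\hat\Sigma^{-1/2}\widetilde L\hat\Sigma_\xi^{1/2}$ is orthogonal, and $\hat\Sigma^{-1/2}\widetilde L=O\hat\Sigma_\xi^{-1/2}$. By (S.1) and (S.2), it remains to approximate $\sum_te_tx_t^{\rm T}$, where the predictable vector $x_t$ stacks the vectors $|\mathcal I_s|^{-1/2}1(t\in\mathcal I_s)\xi_{t-j}$.

We complete the conditional variance, as is customary in martingale limit theory. Choose $\delta\to0$ such that $\|\sum_tx_tx_t^{\rm T}-I\|\le\delta$ w.h.p., and put
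$$
\tilde x_t=x_t\,1\Big\{\sum_{l\le t}x_lx_l^{\rm T}\preceq(1+\delta)I\Big\},\qquad
\Delta=(1+\delta)I-\sum_t\tilde x_t\tilde x_t^{\rm T}\succeq0.
$$
Let $Z=\sum_te_t\tilde x_t^{\rm T}+Z'\Delta^{1/2}$, where $Z'$ is an independent standard Gaussian matrix. For nonrandom $\Omega$,
$$
\mathbb Ee^{\mathrm i\operatorname{tr}(\Omega^{\rm T}Z)}
=e^{-(1+\delta)\|\Omega\|_F^2/2}\;\mathbb E\prod_te^{\mathrm ie_t^{\rm T}\Omega\tilde x_t+\|\Omega\tilde x_t\|^2/2}.
$$
The product is the final value of a bounded martingale with mean one. Thus $Z$ has independent $N(0,1+\delta)$ entries. W.h.p., $\tilde x_t=x_t$ for all $t$ and $\|\Delta\|\le2\delta$. Hence $\|\sum_te_tx_t^{\rm T}-(1+\delta)^{-1/2}Z\|=o_P(\sqrt p)$. ∎

Spectral statistics commute with orthogonal changes of basis and are uniformly continuous on bounded sets. We may therefore take $O=I$ and $L_1=U$.

### S.2 Polynomials in the Noise

Let $G=(G_\alpha)$ be the Hermitian coordinates of some of the $Z_{js}$. On the Hilbert space with an orthonormal basis $(\mathsf e_w)$ indexed by words, define $\ell_\alpha\mathsf e_w=\mathsf e_{\alpha w}$ and $s_\alpha=\ell_\alpha+\ell_\alpha^*$. Put $\sigma(P)=\langle\mathsf e_\emptyset,P(s)\mathsf e_\emptyset\rangle$.

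We use strong asymptotic freeness, due to Haagerup and Thorbjørnsen (2005) in the complex case and to Schultz (2005) in the real case needed here. For every noncommutative polynomial $P$,
$$
p^{-1}\operatorname{tr}P(G)\to\sigma(P),\qquad\|P(G)\|\to\|P(s)\|\quad\text{in probability}. \tag{S.3}
$$
The second statement also holds with fixed matrix coefficients. By the Weierstrass theorem, a spectral statistic is a uniform limit of such polynomials on inputs of bounded norm. Hence (S.3) extends to spectral statistics, and $\mathcal S_F$ is the spectrum of $F(s)$.

The Chebyshev recursion gives
$$
x_\alpha W_w=W_{\alpha w}+1\{w=\alpha v\}\,W_v. \tag{S.4}
$$
It follows that $W_w(s)\mathsf e_\emptyset=\mathsf e_w$, so the $W_w$ are an orthonormal basis of the polynomials under $\sigma$.

**Lemma 2.** *Let $V$ be a real matrix with $k=o(p)$ orthonormal columns, independent of $G$. Let $X_\alpha=Vc_\alpha V^{\rm T}+G_\alpha+o_P(1)$, where the $c_\alpha$ are Hermitian and bounded. Then, for every polynomial $P$ and word $w$,*
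$$
V^{\rm T}P(G)V=\sigma(P)I+o_P(1), \tag{S.5}
$$
$$
W_w(X)V=\sum_{w=w'w''}W_{w'}(G)Vc_{w''}+o_P(1),\qquad V^{\rm T}W_w(X)V=c_w+o_P(1). \tag{S.6}
$$

*Proof.* For (S.5), orthogonal invariance lets us take $V$ uniformly distributed. Condition on $G$ with $\|P(G)\|\le C$. For real unit vectors $a,a'$, the variable $a^{\rm T}V^{\rm T}P(G)Va'$ has mean $a^{\rm T}a'\,p^{-1}\operatorname{tr}P(G)$. By concentration on the Stiefel manifold, it deviates from its mean by more than $\epsilon$ with probability at most $Ce^{-c\epsilon^2p}$. A union bound over two nets of size $9^k$ proves (S.5).

The first part of (S.6) follows by induction. Multiply it by $X_\alpha$. By (S.5), the signal term contributes $Vc_\alpha c_w+o_P(1)$. By (S.4), the noise term contributes $\sum W_{\alpha w'}(G)Vc_{w''}$, together with the expansion of $W_v(X)V$ when $w=\alpha v$. The latter is exactly what (S.4) subtracts in forming $W_{\alpha w}(X)V$. The second part of (S.6) follows from the first and (S.5). ∎

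**Lemma 3.** *Let $A_\alpha$ be fixed Hermitian $\nu\times\nu$ matrices with $\|\sum A_\alpha\otimes\bar A_\alpha\|<1$. Define $H$ by (2.3), with $X$ as in Lemma 2 and $V=U$. Put $\mathcal U=I_\nu\otimes U$ and $\mathcal K=\sum A_\alpha\otimes c_\alpha$. Then $\mathcal S_H\subset(0,\infty)$, and $H$ has at most $\nu r$ negative eigenvalues w.h.p. There is also a matrix $\Gamma$, with $\|\Gamma\|\le C$ w.h.p., such that*
$$
H\Gamma=\mathcal U(I-\mathcal K)+o_P(1),\qquad\Gamma^*H\Gamma=I-\mathcal K+o_P(1).
$$

*Proof.* We use a factorization in the manner of Lehner (1999). With $\mathcal L=\sum A_\alpha\otimes\ell_\alpha$, we have $H(s)=(I-\mathcal L)^*(I-\mathcal L)$. Moreover, $(\mathcal L^k)^*\mathcal L^k=\mathcal A^k(I)\otimes I$, where $\mathcal A(Z)=\sum A_\alpha ZA_\alpha$. By hypothesis, $\mathcal A$ is a strict contraction in Frobenius norm. Thus $I-\mathcal L$ is invertible and $H(s)$ is strictly positive.

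Since $\ell_\alpha^*\mathsf e_\emptyset=0$, the compression of $H(s)^{-1}=(I-\mathcal L)^{-1}(I-\mathcal L^*)^{-1}$ to $\mathbb C^\nu\otimes\mathsf e_\emptyset$ is the identity. By (S.3), (S.5) and polynomial approximation, $H(G)\succeq cI$ w.h.p. and $\mathcal U^*H(G)^{-1}\mathcal U=I+o_P(1)$. Finally, $H=H(G)-\mathcal U\mathcal K\mathcal U^*+o_P(1)$. All the assertions follow with $\Gamma=H(G)^{-1}\mathcal U$. ∎

### S.3 The Coefficient Matrices

By Lemma 3, we need coefficients whose tensor product with themselves is small, but whose tensor product with every admissible $b$ is large. The next lemma supplies the second property.

**Lemma 4.** *Let $q+q^{-1}=N\in\{4,6,8,\dots\}$ and $0<\epsilon\le1$. There is an integer $l=l(q,\epsilon)$ with the following property. Let $\Lambda_k:\mathcal V_k\to\mathcal V_{k+1}$, $0\le k\le l$, be bounded operators between nonzero Hilbert spaces, and suppose that*
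$$
\Lambda_k^*\Lambda_k+q\Lambda_{k-1}\Lambda_{k-1}^*\succeq\Big(\frac{1+q}4+\epsilon\Big)I,\qquad1\le k\le l.
$$
*Then the self-adjoint block tridiagonal operator $\mathcal J$ with zero diagonal and subdiagonal blocks $\Lambda_k$ has norm greater than one.*

*Proof.* Put $c_0=(1+q)/4$, $\gamma=4/\{3(1-q)\}$ and
$$
\varphi(y)=\frac2{1+q}\cdot\frac{y-1/4}{1+\gamma(y-1/4)}.
$$
Since $q\le2-\sqrt3$, we have $c_0>q$ and $\gamma<2$. The pole of $\varphi$ is negative, so $\varphi$ is operator monotone on $[0,\infty)$.

*A scalar inequality.* We first show that
$$
\varphi(y)-\varphi(c_0-qy)\le2\sqrt y-1,\qquad c_0-q\le y\le1. \tag{S.7}
$$
Write $y=1/4+x$, so that $-3q/4\le x\le3/4$. The two sides are $2x/g_1$ and $2x/g_2$, where
$$
g_1=(1+\gamma x)(1-\gamma qx)>0,\qquad g_2=(1+\sqrt{1+4x})/2.
$$
Because $g_2-1=x/g_2$,
$$
x(g_1-g_2)=x^2\big(4/3-\gamma^2qx-1/g_2\big).
$$
The last factor is concave in $x$, so it suffices to check that it is nonnegative at the endpoints. At $x=3/4$ it equals $2/3-4/\{3(N-2)\}\ge0$. At $x=-3q/4$ it equals
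$$
\frac43+\frac{4q}{3(N-2)}-\frac2{1+\sqrt{1-3q}}.
$$
For $N\ge6$ this is positive because $q<1/4$. For $N=4$ it exceeds $1.51-1.39$. This proves (S.7).

*A recursion.* Suppose that $\|\mathcal J\|\le1$. After shrinking the $\Lambda_k$ slightly and halving $\epsilon$, we may assume $\|\mathcal J\|<1$. Put $M_k=\Lambda_k^*\Lambda_k$. For $1\le k\le l$, the spectrum of $M_k$ lies in $[c_0-q,1]$. Define
$$
\Psi_{l+1}=0,\qquad\Psi_k=\Lambda_k^*(I-\Psi_{k+1})^{-1}\Lambda_k.
$$
The operators $I-\Psi_k$ are successive Schur complements in $I-\mathcal J$, and so are strictly positive. Choose $\epsilon'>0$ such that $\varphi(y+\epsilon)\ge\varphi(y)+\epsilon'$ on $[0,1]$. We claim that, for $1\le k<l$ and real $t$,
$$
\Psi_{k+1}\succeq\varphi(M_{k+1})+tI\quad\Longrightarrow\quad\Psi_k\succeq\varphi(M_k)+(t+\epsilon')I. \tag{S.8}
$$

Indeed, let $f(y)=1-t-\epsilon'-\varphi(c_0-qy)$. The hypothesis of the lemma and operator monotonicity give $0\prec I-\Psi_{k+1}\preceq f(\Lambda_k\Lambda_k^*)$. Hence $f>0$ on the spectrum of $\Lambda_k\Lambda_k^*$, which contains that of $M_k$, and
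$$
\Psi_k\succeq\Lambda_k^*f(\Lambda_k\Lambda_k^*)^{-1}\Lambda_k=M_kf(M_k)^{-1}.
$$
On the spectrum of $M_k$, (S.7) yields
$$
y/f(y)\ge2\sqrt y-f(y)\ge\varphi(y)+t+\epsilon'.
$$
This proves (S.8).

Starting from $\Psi_l\succeq0\succeq\varphi(M_l)-\varphi(1)I$, we obtain
$$
I\succ\Psi_1\succeq\{\varphi(0)-\varphi(1)+(l-1)\epsilon'\}I.
$$
This is impossible for large $l$. ∎

**Lemma 5.** *Under (3.1), the matrices of Step 1 satisfy $\|\sum A_\alpha\otimes\bar A_\alpha\|<1$. There are also $D,n,C$ with the following property. Let $b_\alpha$ be Hermitian matrices of any size with $\theta I\preceq\sum b_\alpha^2\preceq N\kappa^2I$, and put $\mathcal K=\sqrt{\pi_1}\sum A_\alpha\otimes b_\alpha$. For every unit vector $u$, there is a vector*
$$
\psi=\sum_{|w|<n}\zeta_w\otimes b_wu,\qquad\sum_w\|\zeta_w\|\le C,
$$
*such that $\psi^*(\mathcal K-I)\psi>1$.*

*Proof. Commutation relations.* Let $\phi_k=q(1-q^{2k})/(1-q^{2k+2})$, so that $\phi_0=0$ and $N-\phi_k=1/\phi_{k+1}$. By construction, $\sum S_\alpha S_\alpha=0$, and $\sum S_\alpha S_\alpha^*=I$ on $\mathcal E_k$ for $k\ge1$. We claim that, on $\mathcal E_k$,
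$$
S_\alpha^*S_{\alpha'}=\delta_{\alpha\alpha'}I-\phi_kS_\alpha S_{\alpha'}^*.
$$
This is clear for $k=0$. If it holds on $\mathcal E_{k-1}$, the map $\iota v=\sum\mathsf e_\alpha\otimes S_\alpha v$ satisfies $\iota^*\iota=(N-\phi_{k-1})I=\phi_k^{-1}I$. The projection on $\mathcal E_{k+1}$ is therefore $I-\phi_k\iota\iota^*$, which gives the claim on $\mathcal E_k$.

Consequently, on $\mathcal E_k$,
$$
a_\alpha^*a_{\alpha'}+q\,a_\alpha a_{\alpha'}^*=(1-q^{2k+2})\delta_{\alpha\alpha'}I.
$$
On the same space, $\sum a_\alpha a_\alpha^*=(1-q^{2k})I$ and $\sum a_\alpha^*a_\alpha=q^{-1}(1-q^{2k+4})I$. Since $\sum a_\alpha a_\alpha=0$, the operators $t_\alpha=a_\alpha+a_\alpha^*$ satisfy $\sum t_\alpha^2\preceq(1+q^{-1})I$.

For any bounded self-adjoint $b_\alpha$, the operator $\Lambda=\sum a_\alpha\otimes b_\alpha$ satisfies, at level $k$,
$$
\Lambda^*\Lambda+q\Lambda\Lambda^*=(1-q^{2k+2})\,I\otimes\sum_\alpha b_\alpha^2. \tag{S.9}
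$$

*Upper bound.* Take $b=t$ in (S.9). For a unit vector $v$,
$$
(1+q)|\langle v,\Lambda v\rangle|^2\le\|\Lambda v\|^2+q\|\Lambda^*v\|^2\le(1+q)/q.
$$
Thus $\|\sum t_\alpha\otimes t_\alpha\|\le2/\sqrt q$. The $A_\alpha$ are real, so compression gives $\|\sum A_\alpha\otimes\bar A_\alpha\|\le2\beta^2/\sqrt q<1$.

*Lower bound.* Let $\sum b_\alpha^2\succeq\theta I$ on any nonzero Hilbert space. Since $\beta^2\pi_1\theta>(1+q)/4$, (S.9) shows that the blocks of $\beta\sqrt{\pi_1}\Lambda$ satisfy the hypothesis of Lemma 4 beyond a fixed level. Hence $\|\mathcal K\|>1$ for a depth $D$ that does not depend on $b$. Changing the sign of the odd levels turns $\mathcal K$ into $-\mathcal K$, so $\mathcal K$ has spectrum above one.

*Uniformity.* Consider all arrays $(\langle u,b_wu\rangle)_w$ arising from a unit vector and self-adjoint operators with $\theta I\preceq\sum b_\alpha^2\preceq N\kappa^2I$. They form a compact set under pointwise convergence, because the Gelfand–Naimark–Segal construction realizes every limit array.

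For a given array, apply the lower bound on the closed span of the vectors $b_wu$. By density and rescaling, some finite family $(\zeta_w)$ gives $\psi^*(\mathcal K-I)\psi>1$. This strict inequality involves only finitely many entries of the array, so it holds on a neighborhood. A finite subcover supplies $n$ and $C$. ∎

### S.4 Proof of Theorem 1

Apply Lemma 3 with $c_\alpha=\sqrt{\pi_1}b_\alpha$. W.h.p., $Q$ has bounded norm and rank at most $\nu^2r$. This settles the case $r=0$, and gives the rank and norm bounds in part (ii).

For a unit vector $u\in\mathbb C^r$, take $\psi$ from Lemma 5 and put $g=\Gamma\psi$. The errors in Lemma 3 are in operator norm, so the following statements hold w.h.p. for all $u$ simultaneously. We have $\|g\|\le C$ and $g^*H_-g\ge-g^*Hg\ge1/2$. By the Cauchy–Schwarz inequality,
$$
\|H_-Hg\|=\|H_-^2g\|\ge\frac{(g^*H_-g)^2}{\|g\|^3}\ge c.
$$
On the other hand,
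$$
Hg=\mathcal U(I-\mathcal K)\psi+o_P(1)=\sum_{|w|\le n}\zeta'_w\otimes Ub_wu+o_P(1),\qquad\sum_w\|\zeta'_w\|\le C.
$$
Since $Q$ is the partial trace of $H_-^2$, we have $\|H_-(\zeta\otimes v)\|^2\le\|\zeta\|^2v^*Qv$. Hence $\|QUb_wu\|\ge c$ for some $|w|\le n$. Therefore, w.h.p.,
$$
\sum_{|w|\le n}b_w^*U^{\rm T}Q^2Ub_w\succeq cI_r. \tag{S.10}
$$

Let $Q^0$ be computed like $Q$, but from the exact matrices $\sqrt{\pi_1}Ub_\alpha U^{\rm T}+G_\alpha$ of the first segment. Then $Q=Q^0+o_P(1)$, and $Q^0$ is independent of the noise $G'$ of the second segment. W.h.p., the ranges of $U$ and $Q^0$ lie in the complex span of $O(r)$ real orthonormal vectors that are independent of $G'$.

Apply (S.6) to these vectors and to $X'$, and put $b'=\sqrt{\pi_2}\,b$. This gives
$$
QW_w(X')U=QUb'_w+o_P(1)\quad\text{for all }w,
$$
$$
QW_w(X')Q=QUb'_wU^{\rm T}Q+o_P(1)\quad\text{for }w\ne\emptyset.
$$
The first relation and (S.10) complete part (ii).

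The second relation gives $\widehat M=\mathcal O\mathcal O^*+o_P(1)$, where $\mathcal O$ stacks the matrices $QUb'_v$ for $1\le|v|\le n+1$. Writing $v=w\alpha$ and using (S.10), we find that w.h.p.
$$
\mathcal O^*\mathcal O\succeq c\sum_\alpha b_\alpha^2\succeq c\theta I_r.
$$
Since $\mathcal O$ has exactly $r$ columns, Weyl's inequality proves part (i). ∎

### S.5 Proof of Theorem 2

*Part (i).* Index the inputs by their segment $s$ and Hermitian coordinate $\alpha$. The corresponding signal is $\sqrt{\pi_s}b_\alpha$, and it is zero for lags beyond $m$. Because $\sum\pi_s=1$, enlarging the alphabet in this way does not change $\sum_w|\tau_w|^2$. This sum is finite since $\varrho<1$.

For a polynomial $P=\sum\hat P_wW_w$, (S.6) gives
$$
r^{-1}\operatorname{tr}\{U^{\rm T}P(X)U\}\to\sum_w\hat P_w\tau_w.
$$
The signal has rank $o(p)$, so (S.3) gives $p^{-1}\|P(X)\|_F^2\to\sum_w|\hat P_w|^2$. The Cauchy–Schwarz inequality proves (3.2) for polynomials. Uniform approximation proves it in general.

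Now let $F$ be Hermitian, and put $F_1=\operatorname{dist}(F,\mathcal S_F)$, so that $F_1(s)=0$. We may drop the $o_P(1)$ terms of Lemma 1. Apply (3.2) to $X_w^*F_2^*F_2X_w$, where $F_2$ is any block of $F_1$. This gives
$$
\|F_2X_wU\|_F^2=o_P(r)\quad\text{for every word }w. \tag{S.11}
$$

Choose a polynomial $P$ with matrix coefficients that is within $\epsilon/5$ of $F_1$ on inputs of the relevant bounded norm. Put $\Delta=P(X)-P(G)$. By (S.3), $\|F_1(X)-\Delta\|\le\epsilon/2$ w.h.p. By telescoping, every block of $\Delta$ is a finite sum of terms of the form $X_wU$ times a bounded matrix. Hence (S.11) gives $\|F_1(X)\Delta\|_F^2=o_P(r)$.

If $v$ is a unit eigenvector of $F$ for an $\epsilon$-outlier, then
$$
\|v^*F_1(X)\Delta\|\ge\epsilon\|v^*\Delta\|\ge\epsilon^2/2.
$$
There can be only $o_P(r)$ orthonormal vectors with this property.

*Part (ii).* Realize $\tau$ as a faithful trace on the von Neumann algebra generated by self-adjoint operators $x_\alpha$. The sum $\sum_{|w|=k}|\tau_w|^2$ is the $k$-th moment of $\sum\bar x_\alpha\otimes x_\alpha$ under the product trace. By faithfulness, this operator has norm $\varrho$.

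Choose $\beta\in(\varrho^{-1},\varrho^{-1/2})$, and let $A_\alpha$ be the compression of $\pm\beta\bar x_\alpha$ to a finite-dimensional subspace. Then $\|\sum A_\alpha\otimes\bar A_\alpha\|\le\beta^2\varrho<1$. For a suitable common sign and a large enough subspace, $\sum A_\alpha\otimes x_\alpha$ has spectrum above one.

By faithfulness and convergence of moments, $\mathcal K=\sum A_\alpha\otimes b_\alpha$ eventually has at least $cr$ eigenvalues above $1+c$. Apply Lemma 3 to the unsplit sample. For $\psi$ in the corresponding eigenspace, w.h.p.,
$$
(\Gamma\psi)^*H(\Gamma\psi)\le-c\|\psi\|^2/2\le-\epsilon\|\Gamma\psi\|^2
$$
for a fixed $\epsilon>0$. Thus $H$ has at least $cr$ eigenvalues at or below $-\epsilon$, while $\mathcal S_H\subset(0,\infty)$. ∎

### S.6 Proof of Theorem 3

The free orthogonal quantum group $O_N^+$ of Wang (1995) has self-adjoint generators $u_{ij}$ that form an orthogonal $N\times N$ matrix. Its Haar state $h$ is a trace. The state is invariant under the coproduct $u_{ij}\mapsto\sum_\alpha u_{i\alpha}\otimes u_{\alpha j}$ and under the anti-multiplicative antipode $u_{ij}\mapsto u_{ji}$. We use two published results.

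- The distribution of $u_{11}$ under $h$ has support $[-2/\sqrt{N+2},\,2/\sqrt{N+2}]$ (Banica, Collins and Zinn-Justin, 2009).
- For $N\ge4$, the von Neumann algebra of $O_N^+$ has the Connes embedding property (Brannan, Collins and Vergnioux, 2017). That is, the joint moments of its generators are limits of normalized traces of words in Hermitian matrix contractions.

Put $x_\alpha=u_{1\alpha}$, so that $\sum x_\alpha^2=1$. The two invariances and the first result give
$$
\sum_{|w|=k}|h(x_w)|^2=h(u_{11}^k)\le\theta_*^{-k}. \tag{S.12}
$$

Choose $\theta_1\in(\theta,\theta_*)$ and $\epsilon\in(0,1)$ with $\theta_1(1-\epsilon)^2\ge\theta$. By the second result, there is a sequence of tuples of Hermitian contractions $y_\alpha$, of sizes $l$, whose moments converge to those of $x$. Let $\mathcal V$ be the spectral subspace on which $\sum y_\alpha^2<1-\epsilon$. Since $l^{-1}\operatorname{tr}(\sum y_\alpha^2-I)^2\to0$, we have $\dim\mathcal V/l\to0$.

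We repair these weak directions. With $\iota:\mathcal V\to\mathbb C^l$ the inclusion, define on $\mathbb C^l\oplus\mathcal V$
$$
\tilde y_1=\begin{pmatrix}y_1&\iota\\ \iota^*&0\end{pmatrix},\qquad
\tilde y_2=y_2\oplus\epsilon^{-1/2}I,\qquad\tilde y_\alpha=y_\alpha\oplus0\quad(\alpha>2).
$$
This is a bounded change of vanishing relative rank, so the limiting moments are unchanged. From $\|a+a'\|^2\ge(1-\epsilon)\|a\|^2-(\epsilon^{-1}-1)\|a'\|^2$, we obtain
$$
\sum_\alpha\|\tilde y_\alpha(v,v')\|^2\ge(1-\epsilon)\sum_\alpha\|y_\alpha v\|^2+\|\iota^*v\|^2+\|v'\|^2\ge(1-\epsilon)^2\|(v,v')\|^2.
$$

Regard the complex matrices $\sqrt{\theta_1/2}\,(\tilde y_{2j-1}-\mathrm i\tilde y_{2j})$ as real matrices of twice the size. Their Hermitian coordinates are unitarily equivalent to $\sqrt{\theta_1}\{\tilde y_\alpha\oplus(-1)^{\alpha-1}\overline{\tilde y_\alpha}\}$. They therefore satisfy (2.2), and their limiting moments obey $|\tau_w|\le\theta_1^{|w|/2}|h(x_w)|$.

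Finally, given $r\to\infty$, move along this sequence so slowly that the block size is $o(r)$. Let $B_j$ be the direct sum of as many copies of the block as fit. Fill the remaining $o(r)$ coordinates with independent AR(1) factors of strength $\theta$. The limiting moments are again unchanged, and (S.12) gives $\varrho\le\theta_1/\theta_*<1$. ∎

### S.7 Proof of Theorem 4

*Part (i): the estimator.* Split the sample so that $\theta_1=\pi_1\theta>1$, and put $C_1^2=2+\theta_1/(\theta_1-1)$. Fix a small $\delta\in(0,1)$, to be chosen below, and then $n$ with $\theta_1^{-n}\le\delta^2$.

Draw $\lceil e^{\delta^2pr}\rceil$ independent $p\times r$ matrices $V_i$ with independent $N(0,1/p)$ entries. Their law is rotation invariant, so they remain independent of the noise after the rotation in Lemma 1. Call
$$
\widetilde V=\sum_{|w|=n}W_w(X)V_i\Omega_w
$$
a *candidate* if $\|V_i\|\le2$, $\|\widetilde V\|\le C_1$, and the complex $r\times r$ matrices $\Omega_w$ satisfy $\sum\Omega_w^*\Omega_w\preceq\delta^{-2}I$. Let $\widehat V$ be a candidate that maximizes the score
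$$
\Big(\sum_\alpha\|\widetilde V^*X'_\alpha\widetilde V\|_F^2\Big)^{1/2}.
$$
The estimator is $R=\widehat V\widehat V^*$, or zero if there is no candidate.

*A good candidate exists.* The Gaussian shift inequality for symmetric sets shows that, for large $p$,
$$
P\{\|U^{\rm T}V_i-\delta I\|\le(r/p)^{1/4}\}\ge\tfrac12e^{-\delta^2pr/2}.
$$
W.h.p., some $V_i$ satisfies this inequality. The first one that does equals $\delta U+V_\perp+o_P(1)$, where $(U,V_\perp)$ has orthonormal columns and is independent of $G$.

Put $c_\alpha=\sqrt{\pi_1}b_\alpha$ and $g_\alpha=c_\alpha(\sum_{\alpha'}c_{\alpha'}^2)^{-1}$. Then $\sum c_\alpha g_\alpha=I$ and $\sum g_\alpha^*g_\alpha\preceq\theta_1^{-1}I$. Take $\Omega_w=\delta^{-1}g_{\bar w}$. By (S.6),
$$
\widetilde V=\sum_{|w|\le n}W_w(G)Ug_{\bar w}+\delta^{-1}\sum_{|w|=n}W_w(G)V_\perp g_{\bar w}+o_P(1).
$$
By (S.5), $U^{\rm T}\widetilde V=I+o_P(1)$ and
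$$
\|\widetilde V\|^2\le\sum_{k\ge0}\theta_1^{-k}+\delta^{-2}\theta_1^{-n}+o_P(1).
$$
Hence $\widetilde V$ is a candidate w.h.p. The signal part of its score is at least $\{\sqrt{\pi_2\theta}-o_P(1)\}\sqrt r$.

*The noise in the score is uniformly small.* Replacing $X$ by its exact Gaussian version changes all candidates by a uniform $o_P(1)$. After this replacement, the candidates built from $V_i$ lie in the range of a real projection $\Pi_i$ that has rank at most $2N^nr$ and is independent of $G'$. Gaussian concentration and a union bound give, w.h.p.,
$$
\max_{i,\alpha}\|\Pi_iG'_\alpha\Pi_i\|_F\le O(r/\sqrt p)+3\delta\sqrt r\le4\delta\sqrt r.
$$
Every score is therefore within $5\sqrt N C_1^2\delta\sqrt r$ of its signal part.

Choose $\delta$ with $20\sqrt NC_1^2\delta<\sqrt{\pi_2\theta}$. The signal part of the score of $\widehat V$ is then at least $c\sqrt r$. It is also at most $C\|U^{\rm T}\widehat V\|_F$. Thus $\operatorname{tr}(U^{\rm T}RU)\ge cr$, as required.

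*Part (ii).* We use the second-moment method for spiked models; see, for example, Perry, Wein, Bandeira and Moitra (2018). Let $\Theta=0$, and draw $\widetilde L$ uniformly from the orthogonal group. Then $L_1=\widetilde L_1+o_P(1)$. By exchangeability, it suffices to show that $\mathbb E\,u^{\rm T}Ru\to0$ for the first column $u$ of $\widetilde L$.

Condition on columns $2,\dots,r$ and on the data along them. The vector $u$ is uniform on a sphere in dimension $p-r+1$. The remaining data are Gaussian with covariance $I+uu^{\rm T}\otimes\Delta$, where $I+\Delta$ is the covariance matrix of one factor path. Here $\|\Delta\|\to0$ and $\operatorname{tr}\Delta^2=\{\theta+o(1)\}p$.

Let $\mathsf L_u$ be the likelihood ratio with respect to standard Gaussian data, and let $\mathbb E_0$ denote expectation under that law. For some $\theta'<1$ and all large $p$,
$$
\mathbb E_0\mathsf L_u\mathsf L_{u'}=\det\{I-(u^{\rm T}u')^2\Delta^2\}^{-1/2}\le e^{\theta'p(u^{\rm T}u')^2/2}.
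$$
Let $u'$ be an independent copy of $u$. The Cauchy–Schwarz inequality gives
$$
\mathbb E\,u^{\rm T}Ru\le\sqrt{\epsilon_pp}\,\Big\{\mathbb E\,(u^{\rm T}u')^2e^{\theta'p(u^{\rm T}u')^2/2}\Big\}^{1/2}\le C\sqrt{\epsilon_p},
$$
because $u^{\rm T}u'$ has density at most $C\sqrt p\,e^{-(p-r-2)x^2/2}$. The expected overlap, averaged over $\widetilde L$, thus tends to zero. It therefore tends to zero along some sequence of orthogonal matrices. ∎
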